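# Conditionalized Bonferroni and Holm tests are valid at every level under nonnegative normal correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditionalization removes the $p$-values above a threshold $\lambda$ and passes the others, divided by $\lambda$, to a multiple testing procedure. Ellis, Pecanka and Goeman proved that this preserves error control when the null $p$-values are independent and supra-uniform. They conjectured that the conditionalized Bonferroni procedure also controls the family-wise error rate (FWER) for normal test statistics with nonnegative correlations. We prove this conjecture for every level, threshold and number of hypotheses. The null means may lie anywhere in their null intervals, the $p$-values of the false hypotheses are unrestricted, and the result includes Holm's procedure. We also show that the corresponding statement for the Benjamini–Hochberg procedure fails at every level and every threshold $\lambda<1$.

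## 1. Introduction

A parameter deep inside a one-sided null hypothesis tends to produce a $p$-value near 1. Such a hypothesis is almost never rejected, yet an ordinary multiple testing procedure (MTP) corrects for it in full. Ellis, Pecanka and Goeman (2020) and Zhao, Small and Su (2019) proposed to recover the lost power by *conditionalization*, in which only the $p$-values below a fixed threshold are rescaled and tested.

The main theorem of Ellis et al. states that conditionalization preserves control of the FWER and of the false discovery rate (FDR). It requires the null $p$-values to be independent and supra-uniform, where supra-uniform means that $P(p_i<\gamma\mid p_i\le\lambda)\le\gamma/\lambda$ for $\gamma\le\lambda$. Independence excludes common designs, such as comparisons with a shared control and analyses of overlapping subpopulations.

Ellis et al. showed that the conditionalized Bonferroni procedure (CBP) can fail under negative correlation. They conjectured that it is valid for all normal statistics with nonnegative correlations, and proved this for two centered statistics. For equicorrelated centered statistics they gave a sufficient integral condition, supported numerically for $\alpha\le0.368$. They also treated mixtures and asymptotically weak dependence. Zhao et al. (2019, Theorem 2) proved asymptotic validity under equicorrelation.

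In this paper we prove the normal conjecture in full, for Holm's procedure as well as the CBP. The proof has two ingredients:

- We study the statistics along the lines obtained by varying one of them with the regression residuals of the others held fixed. This decomposition is standard (see Benjamini and Yekutieli, 2001; Fithian and Lei, 2022). The new step is a rule for sharing the error budget among the lines through a point.
- We use a normal version of a correlation inequality of Gladkov (2023).

We then give a counterexample to FDR control in the same model.

## 2. Definition of the tests and the model

For an MTP $\mathcal P$ and a fixed $\lambda\in(0,1]$, put $u_i=p_i/\lambda$ and call hypothesis $i$ *retained* if $u_i\le1$. The conditionalized procedure $\mathcal P^\lambda$ applies $\mathcal P$ to the retained values $u_i$ and rejects no other hypothesis.

Given $n$ values, Bonferroni's procedure compares each with $\alpha/n$. The procedure of Holm (1979) compares the $r$th smallest with $\alpha/(n-r+1)$ and stops rejecting at the first failure.

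Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$.

**Definition 1.** The $p$-values follow the *nonnegative normal model* if those of the true hypotheses are $p_i=\bar\Phi(X_i)$, where $X\sim N(\mu,\Sigma)$, every $\mu_i\le0$, and $\Sigma=(\rho_{ij})$ is a correlation matrix with nonnegative entries.

The matrix $\Sigma$ may be unknown and singular. Nothing is assumed about the $p$-values of the false hypotheses or their dependence on $X$. All proofs are given in the Appendix.

## 3. FWER of nonnegatively correlated tests

**Theorem 1.** *Let $\alpha\in(0,1)$ and $\lambda\in(0,1]$. Let $\mathcal P$ be Holm's procedure at level $\alpha$, or any MTP whose rejections are always among Holm's. In the nonnegative normal model,*
$$\mathrm{FWER}_{\mathcal P^\lambda}\le\alpha .$$
*In particular, the CBP controls the FWER.*

Holm's procedure dominates every monotone step-down procedure that controls the FWER under arbitrary dependence (Gordon and Salzman, 2008). All such procedures are therefore covered.

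In the rest of this section $\lambda<1$, and only true hypotheses are counted. Let $R$ be the number retained, let $U=\min_i u_i$, and put
$$F=\{R\ge1,\ U\le\alpha/R\}.$$
The theorem reduces to $P(F)\le\alpha$. Under independence one proves this by conditioning on the retained set. Under dependence the rescaled $p$-values need not be valid given that set, so we use two unconditional inequalities.

### 3.1. A bound with a remainder at $R=1$

Put $\omega=\lambda/(1-\lambda)$ and $K=\alpha\omega$, and choose constants from the following table. The last column refers to two constructions in Section A.3.

| Case | Range | $\theta_2$ | $\theta_3$ | $s$ | Rule |
|---|---|---|---|---|---|
| 1 | $K\le3,\ \alpha\le1/2$ | $0.54$ | $0.50$ | $1/20$ | B |
| 2 | $K\le3,\ 1/2<\alpha\le3/4$ | $0.41$ | $0.28$ | $1/20$ | A |
| 3 | $K\le3,\ \alpha>3/4$ | $0.38$ | $0.23$ | $1/20$ | A |
| 4 | $K>3$ | $1.13/K$ | $0.68/K$ | $1.25/(K+2)^2$ | A |

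Set
$$\sigma=s\alpha,\qquad d=\frac{\theta_2}{8}+\frac{\theta_3}{5},\qquad \kappa=\frac{d+\sigma}{1-\alpha/2}.$$

**Proposition 1.** *In the nonnegative normal model,*
$$(1+\sigma\alpha)\,P(F)\le\alpha P(R\ge1)+\kappa\alpha^2P(R=1).$$

The proof divides a budget $\alpha$ among the retained hypotheses and charges each error to the one with the smallest $p$-value. The difficult hypotheses are those that become retained only because another statistic is extreme. If their correlation with that statistic is small, they stay near the threshold, where their share can be reduced. If it is large, they can hardly overtake that statistic, and so they need only a small share.

### 3.2. The probability of retaining exactly one hypothesis

**Lemma 1.** *In the nonnegative normal model,*
$$P(R=1)^2\le P(R=0)\,\{\omega P(R=1)+2P(R\ge2)\}.$$

By this lemma, the remainder in Proposition 1 is absorbed by the factor $1+\sigma\alpha$ together with the budget left unused on $\{R=0\}$.

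## 4. FDR of nonnegatively correlated tests: a counterexample

**Proposition 2.** *For all $\alpha,\lambda\in(0,1)$ there is a nonnegative normal model, with constant $p$-values for the false hypotheses, in which the conditionalized Benjamini–Hochberg procedure at level $\alpha$ has $\mathrm{FDR}>\alpha$.*

The ordinary procedure of Benjamini and Hochberg (1995) is valid in such a model (Benjamini and Yekutieli, 2001), so the failure is caused by conditionalization. At $\alpha=0.05$ the construction gives an FDR above $0.07$. Steering the rejection threshold with suitably placed false hypotheses is a known device. See Dobriban (2026) for its use against the ordinary procedure with two-sided tests.

## 5. Examples

**Shared control.** Suppose that independent normal treatment means with known variances are each compared with the same control mean. The differences are positively correlated, and the correlations generally differ when the sample sizes do. Theorem 1 applies to any number of these one-sided comparisons.

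**Overlapping subpopulations.** Suppose that each effect estimate is a nonnegatively weighted average of independent normal stratum estimates with known variances. Then all correlations are nonnegative. Conditionalized Holm tests for adverse effects are valid whatever the pattern of overlap.

## 6. Discussion

For one-sided normal tests, the Bonferroni and Holm procedures can be conditionalized whenever the correlations are nonnegative, with no adjustment of the level. The sign condition cannot be dropped, by the example of Ellis et al. The conclusion does not extend to all procedures that are valid in this model, by Proposition 2.

The proof uses both the linearity of normal regression and the symmetry $\rho_{ij}=\rho_{ji}$. It does not cover general positive regression dependence, $t$-statistics with a shared variance estimate, or the Šidák and Hochberg procedures.

## Appendix A. Proofs

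In Sections A.1–A.4 all hypotheses are true and $\lambda<1$. We may assume that $\Sigma$ is nonsingular. Otherwise replace it by $(1-\varepsilon)\Sigma+\varepsilon I$ and let $\varepsilon\to0$. The relevant probabilities converge, because the boundaries of the events lie in finitely many null sets of the form $\{X_i=\text{constant}\}$.

Write $u(\xi)=\bar\Phi(\xi)/\lambda$ and define $c$ by $u(c)=1$. The hazard rate $h=\varphi/\bar\Phi$ is convex and satisfies $0<h'<1$ (Sampford, 1953). In particular, $\bar\Phi$ is log-concave.

The constants in the table satisfy $\theta_3\le\theta_2<1$ and
$$\frac{4d}{2-\alpha}+s\Big(K+\frac{2\alpha^2}{2-\alpha}\Big)\le\sqrt{8s},\tag{1}$$
$$\alpha(\sigma+2d)\le\tfrac14,\tag{2}$$
$$\sigma+0.4\,\theta_3\le0.15\quad\text{in Cases 2–4}.\tag{3}$$

In Cases 1–3 the left side of (1) is at most $0.614$, $0.539$ and $0.624$, while the right side exceeds $0.632$. In Case 4 the left side is at most $4d+s(K+2)\le3.1/(K+2)$, while the right side is $\sqrt{10}/(K+2)$. The left side of (2) is at most $0.18$, $0.189$, $0.237$ and $0.235$ in the four cases. The left side of (3) is at most $0.1495$, $0.142$ and $0.141$.

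### A.1. The number of retained hypotheses

*Proof of Lemma 1.* Let $f_0$ and $f_*$ be the indicators of $\{R=0\}$ and $\{R\ge2\}$. Let $f_i$ indicate that $i$ alone is retained. We first show that
$$\sum_i\operatorname{var}f_i\le\operatorname{var}f_0+\operatorname{var}f_*.\tag{4}$$

With $I_l=\mathbf 1\{X_l\ge c\}$ we have
$$f_0=\prod_l(1-I_l),\qquad f_i=I_i\prod_{l\ne i}(1-I_l),\qquad f_*=1-f_0-\sum_if_i.$$
Replace each $I_l$ by a smooth increasing $[0,1]$-valued function of $X_l$ with bounded derivative. Write $\nabla f_i=a_i-b_i$, where $a_i$ contains the $i$th component and $-b_i$ the others. These vectors $a_i,b_i$ are nonnegative, and
$$\nabla f_0=-\sum_i a_i,\qquad \nabla f_*=\sum_i b_i.$$

The normal covariance identity (Houdré, Pérez-Abreu and Surgailis, 1998) states that
$$\operatorname{var}f(X)=\int_0^1E\big[\nabla f(X)^{\mathsf T}\Sigma\,\nabla f(X^r)\big]\,dr,$$
where $X^r=\mu+r(X-\mu)+\sqrt{1-r^2}\,(X'-\mu)$ and $X'$ is an independent copy of $X$. Nonnegative vectors have nonnegative $\Sigma$-inner products. Hence, with a tilde denoting evaluation at $X^r$,
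$$\sum_i(a_i-b_i)^{\mathsf T}\Sigma(\tilde a_i-\tilde b_i)\le\Big(\sum_i a_i\Big)^{\mathsf T}\Sigma\Big(\sum_i\tilde a_i\Big)+\Big(\sum_i b_i\Big)^{\mathsf T}\Sigma\Big(\sum_i\tilde b_i\Big).$$
Integrating and removing the smoothing gives (4).

With $q_i=Ef_i$, inequality (4) rearranges to
$$P(R=1)^2-\sum_iq_i^2\le2P(R=0)P(R\ge2).$$
Gladkov (2023) proved this inequality for monotone images of product measures.

The conditional probability given $X_i$ that no other hypothesis is retained is nonincreasing in $X_i$. That event is therefore nonpositively correlated with $\{X_i\ge c\}$, which has probability at most $\lambda$. Thus $q_i\le\lambda\{q_i+P(R=0)\}$, that is, $q_i\le\omega P(R=0)$. It follows that $\sum_iq_i^2\le\omega P(R=0)P(R=1)$. ∎

### A.2. A normal tail estimate

Fix $\rho,\delta\in(0,1)$ and define $a>0$ by $u(c+a)=1-\delta$. For $x=u(\xi)\in(0,1]$ put
$$\psi(x)=u\big(\xi+\rho(\xi-c)\big),\qquad Q(x)=u(\xi+a/\rho).$$
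Both functions are increasing and at most $x$. For $0<y\le v\le1$ put
$$\Gamma(y,v)=\int_0^{Q(v)}\min\{y,\psi(x)\}\,dx-y(v-y).$$

**Lemma 2.** *Let $0<y\le\alpha/2$.*

*(a) $\Gamma(y,y)\le\frac12y^2(1-\delta)\exp\{-\sqrt{8\delta\log(3/(2y))}\}$.*

*(b) If $\lambda\ge3/4$, then $\Gamma(y,y)\le\frac12y^2\cdot0.113/(\omega\delta)$.*

*(c) If $y\le v\le\alpha$, then $\Gamma(y,v)\le\Gamma(y,y)+\frac12y^2\,\dfrac{v-y}{\alpha-y}\,\mathbf 1\{v>\alpha/2\}$.*

*Proof.* (a) The function $H(r)=-\log u(c+r)$ is convex, with $H(0)=0$. For $r\ge0$ this gives
$$H((1+\rho)r)\ge(1+\rho)H(r),\qquad H(r+a/\rho)\ge H(r)+H(a)/\rho.$$
Thus $\psi(x)\le x^{1+\rho}$ and $Q(y)\le y(1-\delta)^{1/\rho}$. Since $1+\rho/2\ge(3/2)^\rho$,
$$\Gamma(y,y)\le\frac{y^{2+\rho}(1-\delta)^{1+2/\rho}}{2+\rho}\le\frac{y^2}2(1-\delta)\exp\Big\{-\rho\log\frac3{2y}-\frac{2\delta}\rho\Big\}.$$
The arithmetic–geometric mean inequality gives (a).

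(b) Write $y=u(z)$, $b=z-c$ and $w=-c$. Then $z\ge0$ and $w\ge w_0=\Phi^{-1}(3/4)\approx0.6745$. We first check that
$$b\ge\tfrac34h(w).\tag{5}$$
We use $h(w_0)<1.272$ and $h(1.5)<1.94$.

- For $w\ge1.5$ we have $h(w)\le w+0.44\le4w/3$, which suffices.
- On $[w_0,1.5]$, convexity gives $h(w)\le0.73+0.81w$. Also $\Phi(z)-\frac12\ge\frac12\bar\Phi(w)$, so $z\ge\sqrt{\pi/2}\,\bar\Phi(w)\ge0.58-0.4w$, by the tangent to $\bar\Phi$ at $w_0$. Hence $b\ge0.58+0.6w$, and (5) follows.

Put $\zeta=\log(1+\omega\delta)=\log\{\Phi(c+a)/\Phi(c)\}$ and $\nu=\sqrt{2ab}$. Log-concavity of $\Phi$ gives $\zeta\le a\,h(w)$. By (5), $\nu^2\ge3\zeta/2$.

The ratio $\psi(x)/x$ is increasing, by convexity of $H$. Using this and then the log-concavity of $u$,
$$\Gamma(y,y)\le\tfrac12Q(y)\,\psi(Q(y))=\tfrac12u(z+a/\rho)\,u(z+a/\rho+a+\rho b)\le\tfrac12u(z+\nu)^2,$$
because $a/\rho+\rho b/2\ge\nu$.

As $z\ge0$, we have
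$$\frac{u(z+\nu)}{u(z)}\le\frac{\bar\Phi(\nu)}{\bar\Phi(0)}=e^{-\nu^2/2}\,\frac{h(0)}{h(\nu)}.$$
Convexity and $h'(0)=h(0)^2$ give $\{h(\nu)/h(0)\}^2\ge\{1+h(0)\nu\}^2\ge4h(0)\nu$. Since $h(0)=\sqrt{2/\pi}$ and $\omega\delta=e^\zeta-1$,
$$\omega\delta\,\frac{2\Gamma(y,y)}{y^2}\le\frac{e^{-\zeta/2}-e^{-3\zeta/2}}{4\sqrt{3\zeta/\pi}}.$$
By the Cauchy–Schwarz inequality, the numerator $\int_{\zeta/2}^{3\zeta/2}e^{-r}dr$ is at most
$$\{\zeta(e^{-\zeta}-e^{-3\zeta})/2\}^{1/2}\le3^{-3/4}\sqrt\zeta.$$
Finally, $3^{-3/4}\sqrt{\pi/3}/4<0.113$.

(c) For $v=u(\xi)$ we have $Q'(v)=\exp\{-\xi a/\rho-a^2/(2\rho^2)\}$. This increases with $v$ and is at most 1 for $v\le1/2$. Since
$$\partial_v\Gamma(y,v)=\min\{y,\psi(Q(v))\}\,Q'(v)-y,$$
the function $\Gamma(y,\cdot)$ is convex, and it is nonincreasing on $[y,1/2]$. Moreover $\Gamma(y,y)\ge0$ and
$$\Gamma(y,\alpha)\le\int_0^\alpha\min(y,x)\,dx-y(\alpha-y)=\tfrac12y^2.$$
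This proves (c). ∎

We now specialize to the table. Put $\theta_n=\theta_3$ for $n\ge3$, and use the following constants.

- Under rule A: $\beta_0=0$, $\beta_1=1$, $\delta_2=\alpha/10$, and $\delta_n=\alpha/6$ for $n\ge3$.
- Under rule B: $\beta_0=1/6$, $\beta_1=25/28$, and $\delta_n=1/20$ for all $n$.

For $n\ge2$, $\delta=\delta_n$, $0<y\le\alpha/n$ and every $\rho$,
$$\tfrac12\beta_0y^2+\beta_1\Gamma(y,y)\le\tfrac12\theta_ny^2.\tag{6}$$

In Case 4 we have $\lambda>3/4$, and (6) follows from (b). In Case 1 the factor multiplying $y^2/2$ in (a) is at most $0.408$ for $n=2$ and $0.373$ for $n\ge3$, which gives (6). In Cases 2 and 3 the corresponding factors are at most
$$(1-\alpha/10)\,e^{-\sqrt{0.8\alpha\log(3/\alpha)}}\qquad\text{and}\qquad(1-\alpha/6)\,e^{-\sqrt{(4\alpha/3)\log(4.5/\alpha)}}.$$
Both decrease on $(0,1]$. They are below $0.408$ and $0.274$ at $\alpha=1/2$, and below $0.372$ and $0.230$ at $\alpha=3/4$.

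### A.3. Lines and balances

The residual vector $W=(X_j-\rho_{ij}X_i)_j$ is independent of $X_i$. Fixing $W$ and varying $x=u_i\in(0,1]$ traces an *$i$-line*. Along it every $u_j$ is nondecreasing, so the count $R(x)$ is nonincreasing.

Call the retained hypothesis with the smallest $p$-value the *leader*, and the other retained hypotheses *followers*. Ties have probability zero. Since $\rho_{ij}<1$ for $j\ne i$, hypothesis $i$ is the leader on an initial interval $(0,\ell_i)$ of its line, where $0<\ell_i\le1$. Define
$$\tau_i=\min\{\ell_i,\ \alpha/R(\ell_i)\},$$
which depends only on the $i$-line. A follower $j$ has $u_j\ge\ell_j$, so monotonicity along its own line gives
$$\tau_j\le\min\{U,\ \alpha/R\}.\tag{7}$$

Give each follower $j$ a nonnegative *balance*:
$$\text{Rule A:}\qquad B_j=\tau_j\,\mathbf 1\{u_j\le1-0.3\alpha+0.4\tau_j\};$$
$$\text{Rule B:}\qquad B_j=\tau_j-g_j+\tfrac{15}{14}\,g_j\mathbf 1\{u_j\le\tfrac{19}{20}\},\qquad g_j=(\tau_j-U/6)_+\mathbf 1\{U\le\alpha/2\}.$$
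Hypotheses that are not retained have balance zero. The leader's balance is defined by
$$\sum_iB_i=\alpha\mathbf 1\{R\ge1\}+\kappa\alpha^2\mathbf 1\{R=1\}-(1+\sigma\alpha)\mathbf 1_F.\tag{8}$$

**Lemma 3.** *On every $i$-line, $\int_{x_0}^1B_i(x)\,dx\ge0$ for all $x_0\in[0,1]$.*

*Proof of Proposition 1.* The density of $u_i$ at $x=u(\xi)$ is $\lambda\exp(\mu_i\xi-\mu_i^2/2)$. It is nondecreasing in $x$ because $\mu_i\le0$. On $(0,1)$ it is therefore a nonnegative mixture of indicators of intervals $(x_0,1)$. Lemma 3 gives $E(B_i\mid W)\ge0$. Now take expectations in (8). ∎

### A.4. The balance along a line

*Proof of Lemma 3.* Fix a line, relabel so that $i=1$, and write $B=B_1$ and $\ell=\ell_1$. Label the other hypotheses so that $n$ is retained exactly for $x\le v_n$, where $1\ge v_2\ge v_3\ge\dots\ge0$.

Put $t(x)=\min\{x,\alpha/R(x)\}$ for $x\le\ell$, and $t(x)=\tau_1$ for $x>\ell$. This function is nondecreasing. For $x<\ell$, every follower has $\tau_n\le t(x)$ by (7). Here $\tau_n$ may vary with $x$. Define
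$$G=\{x<\ell:\ R(x)\ge2,\ x\le\alpha/R(x)\},\qquad y=\sup G,\qquad y_n=\sup\big(G\cap(0,v_n]\big),$$
with $\sup\emptyset=0$. Then $y\le\alpha/2$ and $y_n\le\min(y,\alpha/n)$. Since $t(x)=x$ on $G$, we have $t\ge y$ on $[y,1]$ and $t\ge y_n$ on $[y_n,1]$.

We will also use
$$\sum_{n\ge2}\min(y,\alpha/n)^2\le2\alpha y-\tfrac75y^2.\tag{9}$$
At $y=\alpha/k$ with $k\ge2$ an integer, this follows from $\sum_{n>k}n^{-2}\le1/(k+\frac12)$. Between consecutive such points the left side is convex and the right side is concave.

**Step 1. A pointwise bound.** For $x<\ell$ with $x\le v_n$, define
$$\chi_n(x)=\beta_0x\mathbf 1_G+\beta_1\big(\tau_n\mathbf 1\{u_n\le1-\delta_n\}-t\,\mathbf 1_{G^c}\big),$$
and put $\chi_n=0$ elsewhere. Then $\chi_n\le(\beta_0+\beta_1)x$ everywhere, and $\chi_n\le0$ off $G$. We claim that for $x<\ell$ with $R(x)\ge2$,
$$B\ge-(1-\alpha)-\sigma\alpha\mathbf 1_G+t\,\mathbf 1_{G^c}-\sum_{n\ge2}\chi_n.\tag{10}$$

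On $G$, by (8), it suffices to show that $B_n\le\chi_n$. Under rule A this holds because $\tau_n\le\alpha/n$ implies $0.3\alpha-0.4\tau_n\ge\delta_n$. Under rule B it holds because $\tau_n-g_n\le x/6$ and $g_n\le5\tau_n/6$.

Off $G$ we have $t=\alpha/R$, so $B=t-\sum_{n=2}^R(B_n-t)$. Under rule A, $B_n-t\le\chi_n$. Under rule B, $B_n-t\le t/14\le\chi_n+t$, and $(R-1)t\le\alpha\le1-\alpha$. This proves (10).

**Step 2. Followers that are retained only for small $x$.** Suppose $0<v_n<\min(\ell,\alpha)$. We claim that for every $x_0$,
$$\int_{x_0}^1\chi_n\,dx\le\tfrac12\theta_ny_n^2+\tfrac12y_n^2\,\frac{v_n-y_n}{\alpha-y_n}\,\mathbf 1\{v_n>\alpha/2\}.\tag{11}$$

Here $\rho=\rho_{1n}$ is positive. Writing $v_n=u(z)$, we have $z>c$ and $X_n=c+\rho(X_1-z)$ along the line. Use the notation of Section A.2 with $\delta=\delta_n$. Then $u_n\le1-\delta_n$ exactly when $x\le Q(v_n)$.

Take a point with $x\le v_n$ and move along the $n$-line through it. Raising $X_n$ by $\Delta$ raises $X_1$ by $\rho\Delta$. Thus $n$ can become the leader only if
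$$\Delta\ge\frac{X_1-X_n}{1-\rho}\ge X_1-c.$$
Its statistic is then at least $X_1+\rho(X_1-c)$. Therefore $\tau_n\le\ell_n\le\psi(x)$.

Together with $\tau_n\le t$, and with $t\ge y_n$ to the right of $y_n$, this gives
$$\chi_n(x)\le\beta_0x\mathbf 1\{x\le y_n\}+\beta_1\Big[\min\{y_n,\psi(x)\}\mathbf 1\{x\le Q(v_n)\}-y_n\mathbf 1\{y_n<x\le v_n\}\Big].$$
The right side is nonnegative up to $y_n$ and nonpositive afterwards. Its integral over $(x_0,1)$ is therefore at most the larger of 0 and its integral over $(0,1)$. The latter equals $\frac12\beta_0y_n^2+\beta_1\Gamma(y_n,v_n)$. Now (11) follows from Lemma 2(c), (6) and $\beta_1\le1$.

**Step 3. Lines with $v_2<\alpha$.** Here $\ell=1$, and $R=1$ on $(v_2,1]$. For $x>\alpha$ we have $B>0$. For $x_0\in[v_2,\alpha]$,
$$\int_{x_0}^1B\,dx=(1-\alpha)x_0+\kappa\alpha^2(1-x_0)-\sigma\alpha(\alpha-x_0)\ge(1-\alpha)x_0,\tag{12}$$
because $\kappa\ge\sigma$. On $(y,v_2)$, inequality (10) gives $B\ge-(1-\alpha)$. So the assertion holds for all $x_0\ge y$.

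Let $x_0<y$. A follower with $v_n>\alpha/2$ has $y_n=y$, and hence $n\le\alpha/y$. There are at most $(\alpha-y)/y$ such followers. The last terms in (11) therefore sum to at most $\frac12y(v_2-y)$. By (9), the first terms sum to at most
$$\tfrac12\theta_2y^2+\theta_3\big(\alpha y-\tfrac65y^2\big)\le4d\,y(\alpha-y),$$
the difference between the two sides being $y(\alpha-2y)(\theta_2/2-\theta_3/5)\ge0$.

Combining these bounds with (10) and the equality in (12) gives $\int_{x_0}^1B\,dx\ge L(v_2)$, where
$$L(v)=\kappa\alpha^2(1-v)-\sigma\alpha(\alpha-v+y)+\tfrac12y(v-y)-4d\,y(\alpha-y).$$
This function is affine in $v$. At $v=y$,
$$L(y)\ge\kappa\alpha^2(1-\alpha/2)-\sigma\alpha^2-d\alpha^2=0.$$
At $v=1$, the inequalities $\alpha\le2(\alpha-y)\le2\alpha(1-y)$ and (2) give
$$L(1)\ge y(1-y)\big\{\tfrac12-\alpha(2\sigma+4d)\big\}\ge0.$$
Hence $L(v_2)\ge0$.

**Step 4. Lines with $v_2\ge\alpha$: the part to the right of $y$.** Now $y>0$, and $F$ fails almost everywhere on $(y,\ell)$. At such points $t=\alpha/R$.

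Under rule A, $B\ge\alpha-(R-1)t=t\ge y$ almost everywhere on $(y,\ell)$. On $(\ell,1)$ hypothesis 1 is a follower with $\tau_1\ge y$. Thus $B\ge0$ almost everywhere on $(y,1)$, and
$$\int_y^1B\,dx\ge y(1-y)-y(0.3\alpha-0.4y).\tag{13}$$

Under rule B, consider first $(\ell,1)$, where $B\ge0$ and $g_1$ is nonincreasing. If $g_1$ is positive somewhere on this interval, then $\ell\le U\le\alpha/2\le1/4$ at that point. Since $\frac1{14}(\frac{19}{20}-\frac14)=\frac1{20}$, we obtain in either case
$$\int_\ell^1B\,dx\ge\int_\ell^1t\,dx.$$

Put $T=t(\alpha/2)\ge y$. Almost everywhere on $(y,\ell)$ we have $(R-1)t=\alpha-t\le\alpha-y$, and so
$$B(x)\ge t(x)-\frac{\alpha-y}{14}\Big(1-\frac x{6T}\Big)_+\mathbf 1\{x\le\alpha/2\}.$$
Define
$$D(T)=\frac{\alpha-y}{14}\int_y^{\alpha/2}\Big(1-\frac x{6T}\Big)_+dx.$$
As a function of $T$, this satisfies $D(0+)=0$ and $0\le D'\le3\alpha/14<3/4$.

If $x_0\ge\min(\ell,\alpha/2)$, then $B\ge0$ almost everywhere on $(x_0,1)$. If $y\le x_0<\min(\ell,\alpha/2)$, then $\int_{x_0}^1B\,dx\ge\frac34T-D(T)\ge0$. Moreover,
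$$\int_y^1B\,dx\ge y(1-y)+\tfrac34(T-y)-D(T)\ge y(1-y)-D(y),\tag{14}$$
where
$$D(y)\le\frac{\alpha-y}{14}\min\Big\{\frac{25}{12}y,\ \frac\alpha2-y\Big\}.$$

Under both rules the assertion is now proved for $x_0\ge y$.

**Step 5. Lines with $v_2\ge\alpha$: the part to the left of $y$.** Let $x_0<y$ and $k=R(y)$, so that $2\le k\le\alpha/y$. For $n\le k$ use $\chi_n\le(\beta_0+\beta_1)x$. For $n>k$ we have $n\ge3$ and $v_n<y$, so (11) applies without its last term. Using $(k-1)y\le\alpha-y$ and (9),
$$\begin{aligned}
\sum_n\int_{x_0}^y\chi_n\,dx&\le\tfrac12(\beta_0+\beta_1-\theta_3)(k-1)y^2+\tfrac12\theta_3\sum_{n\ge2}\min(y,\alpha/n)^2\\
&\le\tfrac12(\beta_0+\beta_1)\,y(\alpha-y)+\tfrac12\theta_3\,y\big(\alpha-\tfrac25y\big).
\end{aligned}$$

Put $w=y/\alpha\in(0,\frac12]$. Combining this bound with (10), and with (13) or (14), yields
$$\frac1{\alpha y}\int_{x_0}^1B\,dx\ge\frac{1-w}2-\frac{\theta_3}2\Big(1-\frac25w\Big)-\sigma-\Lambda(w),\tag{15}$$
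where
$$\Lambda(w)=\begin{cases}0.3-0.4w&\text{under rule A},\\[2pt] \dfrac{1-w}{14}\min\Big\{\dfrac52,\dfrac{1-w}{2w}\Big\}&\text{under rule B}.\end{cases}$$
Under rule B, the quantity $\alpha y\Lambda(w)$ bounds the sum of $D(y)$ and
$$\tfrac12(\beta_0+\beta_1-1)\,y(\alpha-y)=\frac{\alpha-y}{14}\cdot\frac5{12}y.$$

Under rule A the right side of (15) is affine in $w$. Its values at $0$ and $\frac12$ are $0.2-\theta_3/2-\sigma$ and $0.15-0.4\theta_3-\sigma$. Both are nonnegative by (3).

Under rule B we have $\theta_3=\frac12$ and $\sigma\le0.025$. It therefore suffices to show that $\frac14-\frac25w-\Lambda(w)\ge0.025$.

- On $[0,\frac15]$, the first entry of the minimum gives an affine lower bound with endpoint values above $0.071$ and $0.027$.
- On $[\frac15,\frac12]$, the second entry gives a concave lower bound with endpoint values above $0.055$ and $0.032$.

This completes the proof. ∎

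### A.5. FWER control

*Proof of Theorem 1.* Let $R$, $U$ and $F$ refer to the true hypotheses only. Suppose that the conditionalized Holm procedure rejects a true hypothesis. At the first such rejection, all $R$ retained true hypotheses are still under consideration. The critical value is then at most $\alpha/R$, so $F$ occurs. It remains to show that $P(F)\le\alpha$. For $\lambda=1$ this is Bonferroni's inequality.

Let $\lambda<1$ and write $P_k=P(R=k)$. By Proposition 1,
$$(1+\sigma\alpha)\{P(F)-\alpha\}\le\alpha\,(\kappa\alpha P_1-s\alpha^2-P_0).$$
Put $A=2+(\omega-2)P_1>0$ and $r=\alpha\sqrt{s/2}$. By Lemma 1,
$$P_0\ge\frac{P_1^2}A\ge2rP_1-r^2A=\alpha\Big\{\sqrt{2s}-\frac s2(K-2\alpha)\Big\}P_1-s\alpha^2.$$
Inequality (1) says precisely that the expression in braces is at least $\kappa$. Hence $P(F)\le\alpha$. ∎

### A.6. The FDR counterexample

*Proof of Proposition 2.* Choose $\eta\in(0,\frac12)$ with $(1+\eta)e^{-\eta\alpha}>1$, which is possible because $\alpha<1$. Let $n$ be large, put $N=\lambda n$ and $k=\lfloor\sqrt n\rfloor$, and define $z_n>c$ by $u(z_n)=\eta\alpha/N$. Use three groups of hypotheses:

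- $n$ true hypotheses with independent standard normal statistics $Z_1,\dots,Z_n$;
- for each $i$, a further $\lceil N\rceil$ true hypotheses, all with statistic $Z_i-(z_n-c)$;
- $k$ false hypotheses with rescaled $p$-value $b=\alpha k/N$.

This is a nonnegative normal model. The shifted copies of $Z_i$ are retained exactly when $Z_i\ge z_n$. The number $M$ of such indices converges in law to a Poisson variable with mean $\eta\alpha$. With probability tending to 1, no shifted copy has rescaled $p$-value at most $\alpha$, because $n\bar\Phi(z_n+\varepsilon)\to0$ for every fixed $\varepsilon>0$.

Let $V(x)=\#\{i:u(Z_i)\le x\}$. The process $V(x)/(Nx)$ is a reverse martingale with mean 1 and variance at most $1/(Nx)$. Since $Nb\to\infty$, Doob's inequality gives
$$\sup_{b\le x\le1}\Big|\frac{V(x)}{Nx}-1\Big|\to0\quad\text{in probability}.$$

Let $R$ now count all retained hypotheses. The procedure's threshold $x^*$ is the largest $x\in[0,\alpha]$ such that at least $Rx/\alpha$ rescaled $p$-values are at most $x$. It makes $Rx^*/\alpha$ rejections. The next two statements hold outside an event of vanishing probability.

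- If $M=0$, then $R\sim N$ and $k+V(b)\sim(1+\alpha)k$, whereas $Rb/\alpha\sim k$. Thus $x^*\ge b$, and the false discovery proportion $\alpha V(x^*)/(Rx^*)$ tends to $\alpha$.
- If $M=1$, then $R\sim2N$. Uniformly for $x\in[b,\alpha]$, we have $k+V(x)\le(1+\alpha+o(1))Nx/\alpha<Rx/\alpha$. Thus $x^*<b$, and no false hypothesis is rejected. One true hypothesis has rescaled $p$-value at most $\eta\alpha/N<\alpha/R$, so the false discovery proportion is 1.

Consequently,
$$\liminf_{n\to\infty}\mathrm{FDR}\ge e^{-\eta\alpha}(\alpha+\eta\alpha)>\alpha.\qquad∎$$
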